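# The Optimal Cost of Doing No Harm in Federated Fluid Democracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Vote delegation has been proposed in federated learning (FL) as a way to collect updates from few clients, resist adversaries, and lose no accuracy against one-person-one-vote (*1p1v*). We determine when these three goals are compatible. Consider any delegation graph on $n$ clients whose paths are not too long, with $k=o(n)$ uploads and $f$ corrupted clients. One convex program gives a number $\rho$ such that the least loss against *1p1v*, over all adaptive randomized monotone protocols, vanishes if and only if $\rho\to\infty$. The least loss is then $e^{-\Theta(\rho^2)}$. When competence gaps and $f/n$ are small, it equals the Gaussian tail $\Phi(-\rho)$ up to $o(1)$. These bounds are attained by viscous-retained democracy with a separate viscosity on each edge and a randomized threshold. Secondly, we find the breakdown point of every delegation forest in closed form. With $\Omega(n)$ fewer adversaries than this, a constant number of uploads achieves any fixed loss. At or above it, every protocol with $o(n)$ uploads does harm.

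## 1 Introduction

An FL server that hears from every client pays for $n$ uploads per round. Kesari and Kesari (2025) suggested lowering this cost by letting clients delegate to more competent neighbors. In their *viscous-retained democracy*, a client forwards a fraction $\alpha$ of its votes and keeps the rest. Their algorithm FedVRD collects updates only from clients whose weight exceeds a threshold $\tau$.

Their accuracy guarantee concerns the rule without a threshold, in which everyone uploads. They examine the trade-off between cost and robustness on one network of chains, and leave the best threshold for arbitrary graphs open. Behind this lies a more basic question. *Given a delegation graph, an upload budget and a number of adversaries, how well can any protocol do against 1p1v?*

Our first contribution answers this question (Theorems 1 and 2). We score each way of moving votes along the graph by

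$$\frac{\text{competence gained by delegation}\;-\;\text{extra weight exposed to the adversary}}{\text{noise of a vote among }k\text{ clients}}.$$

The best score $\rho$ determines the least possible loss. The lower bound applies to each graph separately, and to protocols that need not use delegation or weighted voting at all. The answer is asymptotically exact when competence gaps and $f/n$ are small. Otherwise it is tight up to a constant factor in the exponent.

Our second contribution is the protocol that attains it, the *delegation lottery*. It changes FedVRD in two ways. Viscosity varies by edge, and a client of weight $w<\tau$ uploads with probability $w/\tau$ instead of being dropped.

Our third contribution reads the answer off the topology (Theorems 3 and 4). Suppose each delegation gains at least $\gamma$ in competence, and let $d(v)$ be the length of the longest delegation path ending at $v$. A delegation forest breaks down at exactly $\gamma\sum_v d(v)$ adversaries. Without adversaries, about $(n/R)^2$ uploads are necessary and sufficient, where $R$ counts the delegations that avoid the few most popular clients.

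Section 2 discusses earlier work and Section 3 sets up the model. Section 4 proves the general bounds. Section 5 applies them to specific topologies and to training, and Section 6 lists what remains open.

## 2 Related Work

### 2.1 Adversarial Defense and Client Sampling in FL

Robust aggregation limits the effect of corrupted updates, for instance through Krum (Blanchard et al., 2017) or a majority vote on signs (Bernstein et al., 2019). Allouah et al. (2024) analyze robustness under uniform client sampling. Chen et al. (2022) minimize variance by sampling with probabilities of the form $\min(1,w/\tau)$, which we also use. These works do not use comparisons that clients make among themselves.

### 2.2 Delegation Mechanisms

Kahng et al. (2021) introduced the *do no harm* property and the competence margin, and obtained the property by capping weights. Further sufficient conditions are due to Halpern et al. (2021), Chatterjee et al. (2025) and, for correlated votes, Gilbert et al. (2026). Viscosity was introduced by Boldi et al. (2011), and Armstrong et al. (2024) tune it experimentally. Zhang and Grossi (2021) optimize fractional delegations when competences are known.

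The number of active voters has been studied for ensemble pruning (Armstrong and Larson, 2024), representation under a budget (Alouf-Heffetz et al., 2025), congresses of the most competent voters (Revel et al., 2022), and proxy voting with sybils (Meir et al., 2020). To our knowledge, no earlier result determines the least loss achievable on a given graph with a given number of ballots, even without an adversary.

### 2.3 Tools

Deriving a test from a hardest instance by convex duality is classical (Huber, 1965; Goldenshluger et al., 2015), as is the change of measure in our lower bound. Our noise term is the $k$-support norm of Argyriou et al. (2012), who also identified its dual. Our lottery is a determinantal sampling design (Loonis and Mary, 2019), and Lemma 4.2 is a standard property of such processes (Hough et al., 2006).

## 3 Model

### 3.1 Social Choice Framework

A set $V$ of $n$ voters, the clients, chooses between two alternatives. One is correct, and the server does not know which. The ballot $X_v$ is $+1$ if voter $v$ is correct and $-1$ otherwise. Ballots are independent. Voter $v$ has competence $q_v=\Pr[X_v=1]$ and *bias* $x_v=2q_v-1$.

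For a vector $y$, we write $y^+$ and $y^-$ for its positive and negative parts. A scalar added to a vector is added to every coordinate.

### 3.2 Delegation Graph

The server knows a directed acyclic graph $D=(V,E)$ and a margin $\gamma\ge0$. An edge $(u,v)$ means that $q_v\ge q_u+\gamma$. The server knows nothing else about the competences. The margin plays the role of the gap $c_{\min}$ in the proofs of Kesari and Kesari. We call $D$ a *forest* if each voter has at most one outgoing edge.

A vector $x\in\mathbb R^V$ is *upward* if $x_v-x_u\ge2\gamma$ on every edge $(u,v)$. It is *admissible* if it also lies in $[-1,1]^V$. Upward vectors are closed under adding constants and under coordinatewise maxima and minima.

Let $d(v)$ and $\ell(v)$ be the numbers of edges on the longest paths ending and starting at $v$, and let $L=\max_v d(v)$. Both $2\gamma d$ and $-2\gamma\ell$ are upward.

### 3.3 Protocols and Adversary

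A *protocol* reads at most $k$ ballots, where $1\le k\le n$, and outputs an alternative. It may be randomized, and may choose each voter after seeing the previous ballots.

We require only *monotonicity*: switching a ballot to an alternative never makes that alternative less likely to be output. Every vote with nonnegative weights is monotone. The requirement excludes rules that count a ballot against the alternative it supports.

The adversary knows the protocol, the competences, the correct alternative and all ballots, but not the server's random choices. It overwrites at most $f$ ballots, where $0\le f\le n$ is an integer known to the server. For an overwritten client, $q_v$ need only be the competence it claimed when attracting delegations.

### 3.4 Accuracy

The accuracy $\operatorname{Acc}(M,x)$ is the probability that $M$ is correct, minimized over the correct alternative and the attack. The benchmark *1p1v* takes the majority of all $n$ ballots against an adversary with the same budget. Hence

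$$\Pr\Big[\sum_v X_v>2f\Big]\le\operatorname{Acc}(\mathit{1p1v},x)\le\Pr\Big[\sum_v X_v\ge2f\Big].\tag{1}$$

## 4 Vote Propagation

This section has three steps.

- Every way of propagating votes gives a protocol whose loss is exponentially small in its squared score.
- If no propagation has a high score, some competences and some attack defeat every protocol.
- The two bounds match.

### 4.1 Do No Harm Property

The *harm* of a protocol and the least possible harm are

$$H(M)=\sup_{x\text{ admissible}}\big[\operatorname{Acc}(\mathit{1p1v},x)-\operatorname{Acc}(M,x)\big],\qquad H^*=\inf_M H(M).$$

Asymptotic statements refer to a sequence of instances $(D,\gamma,k,f)$. Protocols *do no harm* along the sequence if $\limsup H(M)\le0$. Put

$$b=2\gamma L+2f/n,\qquad \kappa=k/n.$$

**Assumption 4.1.** $\kappa\to0$ and $\limsup b<1$.

For $f=0$, the second condition keeps $\gamma L$ below $1/2$, so the graph alone does not prove that any voter beats a coin. We show after Theorem 1 that this constant cannot be raised.

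### 4.2 The Delegation Lottery

A *flow* assigns $\varphi_{uv}\ge0$ to each edge so that all the weights

$$w_v=1+\sum_u\varphi_{uv}-\sum_u\varphi_{vu}$$

are nonnegative. The weights sum to $n$. Equivalently, voter $u$ forwards the fraction $\alpha_{uv}=\varphi_{uv}/(1+\sum_{u'}\varphi_{u'u})$ of its votes to $v$ and retains what is left. Viscous-retained democracy is the case of a forest with all $\alpha_{uv}$ equal.

Let $|\varphi|=\sum\varphi_{uv}$. For upward $x$,

$$\langle w,x\rangle=\sum_vx_v+\sum_{(u,v)\in E}\varphi_{uv}(x_v-x_u)\ \ge\ \sum_vx_v+2\gamma|\varphi|.\tag{2}$$

The same identity applied to $d$ gives $|\varphi|\le Ln$.

If more than $k$ weights are positive, choose $\tau>0$ so that the numbers $\pi_v=\min(1,w_v/\tau)$ sum to $k$. Otherwise let $\tau=0$ and let $\pi$ be the indicator of the positive weights. A voter is *heavy* if $\pi_v=1$ and *light* if $0<\pi_v<1$. The sum $m$ of $\pi_v$ over light voters is an integer. The *noise* $\sigma=\sigma(w)$ is given by

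$$\sigma^2=\sum_{w_v>0}\frac{w_v^2}{\pi_v}=\sum_vw_v\max(w_v,\tau)=\sum_{v\text{ heavy}}w_v^2+m\tau^2.$$

Let $W_f\ge f$ be the sum of the $f$ largest weights. The *score* of a flow and the best score are

$$s(\varphi)=\frac{2\big(\gamma|\varphi|-(W_f-f)\big)}{\sigma(w)},\qquad \rho=\max_\varphi s(\varphi).$$

Lemma 4.4 shows that the maximum is attained. The zero flow has score $0$. The definitions and Cauchy–Schwarz give

$$\sigma^2\ge\max\{\|w\|_2^2,\ \tau n,\ n^2/k\}.\tag{3}$$

Since $|\varphi|\le Ln$, a flow of score $s\ge0$ satisfies

$$s\sigma\le bn,\qquad 2W_f\le bn.\tag{4}$$

In particular, $\rho\le b\sqrt k$.

We select light voters using the theorem of Horn (1954): numbers in $[0,1]$ with integer sum $m$ form the diagonal of a real orthogonal projection of rank $m$. So there are vectors $u_v\in\mathbb R^m$, one per light voter, with $\|u_v\|^2=\pi_v$ and $\sum u_vu_v^\top=I$. Draw a set $S$ of $m$ light voters with probability $\det(u_v:v\in S)^2$. By the Cauchy–Binet formula these probabilities sum to one, and for all reals $a_v$,

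$$\mathbb E\prod_{v\in S}a_v=\det\Big(\sum_va_vu_vu_v^\top\Big).\tag{5}$$

The **delegation lottery** reads the heavy voters and $S$, at most $k$ voters in all. It takes their majority with weights $\max(w_v,\tau)$ and breaks ties by a coin. Let $T$ be its tally in favor of the correct alternative, and $T_0$ the tally before the attack.

**Lemma 4.2.** *Give the light voters independent bits with means $p_v$, independent of $S$. The number of ones in $S$ is distributed as a sum of $m$ independent bits with total mean $\sum\pi_vp_v$.*

*Consequently $T_0$ has mean $\langle w,x\rangle$ and is distributed as a sum of independent terms: one with values $\pm w_v$ for each heavy voter, and $m$ with values $\pm\tau$.*

*Proof.* By (5), the generating function of the count is $\det(I+(\zeta-1)A)$, where $A=\sum p_vu_vu_v^\top$. This equals $\prod_i(1-\mu_i+\mu_i\zeta)$ over the eigenvalues $\mu_i$ of $A$. These lie in $[0,1]$ and sum to $\sum\pi_vp_v$. For the second claim, take $p=q$ and use $\tau\pi_v=w_v$. ∎

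**Lemma 4.3.** *On any instance, let a flow have score $s>0$, and put*

$$\varepsilon=\exp\Big(-\frac{s^2}{2(1+2b+\sqrt\kappa)^2}\Big).$$

*For every admissible $x$, either 1p1v has accuracy at most $\varepsilon$, or the lottery has accuracy at least $1-\varepsilon$. In particular, the lottery has harm at most $\varepsilon$.*

*Proof.* Let $t=s/(1+2b+\sqrt\kappa)$. If $\sum x_v\le2f-t\sqrt n$, then (1) and Hoeffding's inequality bound the accuracy of *1p1v* by $e^{-t^2/2}=\varepsilon$. Otherwise (2) and (3) give

$$\langle w,x\rangle-2W_f\ \ge\ s\sigma-t\sqrt n\ \ge\ (s-t\sqrt\kappa)\sigma.\tag{6}$$

The right side equals $(1+2b)t\sigma$. Put $\lambda=t/((1+2b)\sigma)$ and $\theta=\lambda\tau$. By (3) and (4), $\theta\le b/(1+2b)\le1/2$.

For fixed ballots $\xi\in\{\pm1\}^V$, formula (5) shows that the expectation of $e^{-\lambda\cdot\text{tally}}$ over $S$ is

$$Z(\xi)=\exp\Big(-\lambda\sum_{v\text{ heavy}}w_v\xi_v\Big)\det G,\qquad G=\sum_{v\text{ light}}e^{-\theta\xi_v}u_vu_v^\top\succeq e^{-\theta}I.$$

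Changing a ballot to $+1$ does not increase $Z$. Changing a heavy ballot to $-1$ multiplies $Z$ by $e^{2\lambda w_v}$. Changing a light ballot to $-1$ multiplies it by

$$1+(e^\theta-e^{-\theta})\,u_v^\top G^{-1}u_v\ \le\ 1+(e^{2\theta}-1)\pi_v\ \le\ e^{2\lambda w_v(1+2\theta)},$$

where we used $e^a-1\le a+a^2$ on $[0,1]$.

Any $f$ changes therefore multiply $Z$ by at most $\exp(2\lambda W_f+4\lambda^2\tau W_f)$. By (3) and (4), $4\tau W_f\le2b\sigma^2$. Lemma 4.2 and Hoeffding's lemma give $\mathbb EZ(X)\le\exp(-\lambda\langle w,x\rangle+\lambda^2\sigma^2/2)$. The attack is independent of $S$, so

$$\Pr[T\le0]\le\mathbb Ee^{-\lambda T}\le\exp\Big(-\lambda(1+2b)t\sigma+\tfrac12(1+4b)\lambda^2\sigma^2\Big)\le e^{-t^2/2}.\qquad∎$$

### 4.3 Arbitrary Protocols

A *certificate* is a pair $(x,z)$ in which $x$ is upward with $\sum x_v\ge2f$, and $z\in[0,2]^V$ has $\sum z_v\le2f$. It describes biases at which *1p1v* at least breaks even, and an amount of bias for the adversary to remove. Let

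$$N(y)=\max_{|U|\le k}\Big(\sum_{v\in U}(y_v^+)^2\Big)^{1/2}.$$

This function is monotone and subadditive. It measures the evidence for the correct alternative that $k$ ballots can carry.

**Lemma 4.4.** *$\rho=\min N(x-z)$, where the minimum is over certificates. Some minimizer has $x\ge-2\gamma L$.*

*Proof.* Replacing $x$ by $\max(x,-2\gamma\ell)$ gives a certificate with the same $(x-z)^+$. Also $x_v\le2+N(x-z)$. By compactness the minimum $\rho_0$ is attained with $x\ge-2\gamma L$.

For any flow and any certificate we have $\langle w,z\rangle\le2W_f$. So (2) and Cauchy–Schwarz give

$$s(\varphi)\,\sigma\le\langle w,(x-z)^+\rangle\le\sigma\Big(\sum_v\pi_v\big((x_v-z_v)^+\big)^2\Big)^{1/2}\le\sigma N(x-z).\tag{7}$$

Thus every score is at most $\rho_0$. It remains to attain $\rho_0$ when $\rho_0>0$.

The definition of $\sigma$ makes sense for every nonnegative vector and is homogeneous. With the convention $0/0=0$,

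$$\sigma(w)^2=\min\Big\{\sum_v w_v^2/p_v:\ p\in[0,1]^V,\ \sum_vp_v\le k\Big\}.$$

Indeed, $\pi_v$ minimizes $w_v^2/p+\tau^2p$ over $[0,1]$, and $\sum\pi_v=k$ when $\tau>0$. The objective is jointly convex in $(w,p)$, so $\sigma^2$ is convex.

Let $K$ be the convex hull of the nonnegative vectors with at most $k$ nonzero entries and Euclidean norm at most one. Then $\sigma\le1$ on $K$, and $N(y)=\max_{g\in K}\langle g,y\rangle$. Since $K$ is compact, the minimax theorem gives $g\in K$ such that the infimum of $\langle g,x-z\rangle$ over certificates is $\rho_0$. Clearly $g\neq0$.

Let $w=Cg$, scaled to have sum $n$, so that $\sigma(w)\le C$. The linear program that minimizes $\langle w,x\rangle$ over upward $x$ with $\sum x_v\ge2f$ is bounded. By duality its value is $2\gamma|\varphi|+2f\mu$, for multipliers $\varphi,\mu\ge0$ with

$$w_v=\mu+\sum_u\varphi_{uv}-\sum_u\varphi_{vu}.$$

Summing over $v$ gives $\mu=1$. So $\varphi$ is a flow with weights $w$. The maximum of $\langle w,z\rangle$ is $2W_f$, and therefore

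$$C\rho_0=2\gamma|\varphi|+2f-2W_f=s(\varphi)\,\sigma(w).$$

Hence $s(\varphi)\ge\rho_0$. ∎

Retained delegations thus arise as the dual variables of the adversary's problem. To use a certificate as a competence profile, we need its entries to lie inside $(-1,1)$.

**Lemma 4.5.** *If $b<1$, there is a certificate with*

$$z\le x^+,\qquad \|x\|_\infty\le\beta:=b(2-b)+\kappa,\qquad N(x-z)\le r:=\frac{(1+\kappa)\rho}{1-b}.$$

*Proof.* Replacing $z$ by $\min(z,x^+)$ does not change $N(x-z)$, so the first condition can be imposed at the end.

Let $\delta=\rho/\sqrt k$. If $\delta>b(1-b)$, take $z=0$ and $x=2\gamma(d-\bar d)+2f/n$, where $\bar d$ is the mean of $d$. Then $\|x\|_\infty\le b$ and $N(x)\le b\sqrt k\le r$.

Otherwise take the minimizer $(x,z)$ of Lemma 4.4, and put

$$e=(x-\delta-2\gamma d)^+,\qquad a_1=\frac1n\sum_v\min(e_v,z_v),\qquad a_2=\frac1n\sum_v(e_v-z_v)^+.$$

Then $a_1\le2f/n$. We have $(e-z)^+\le(x-z-\delta)^+$, and at most $k$ entries of $x-z$ exceed $\delta$. Hence $a_2\le\rho\sqrt k/n\le\kappa$. Define

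$$\hat x=\min(x,\delta+2\gamma d)+a_1+a_2,\qquad \hat z=(z-e)^++a_1.$$

These vectors have the same sums as $x$ and $z$. The vector $\hat x$ is upward and lies between $-2\gamma L$ and $b+\delta+\kappa\le\beta$. Finally $\hat x-\hat z\le x-z+a_2$, so $N(\hat x-\hat z)\le\rho+a_2\sqrt k\le r$. Truncating $\hat z$ at $\hat x^+\le2$ gives the certificate. ∎

**Lemma 4.6.** *Let $b<1$, and let $t>0$ satisfy*

$$t\big(1-\beta-\sqrt\kappa-t/\sqrt n\big)\ge r+6.$$

*Then every protocol has harm at least $e^{-t^2/2}$.*

*Proof.* Fix a protocol. Let the correct alternative be one that it outputs with probability at most $1/2$ on uniformly random ballots.

*The competences.* Take the certificate of Lemma 4.5 and a parameter $A=2$. Put

$$x'=x+t/\sqrt n,\qquad z'=(1-A/\sqrt f)^+\,z,\qquad y=x'-z',$$

with $z'=0$ if $f=0$. Let $c=1-\beta-t/\sqrt n$, which lies in $(0,1)$.

The vector $x'$ is admissible. By (1) and Hoeffding's inequality, *1p1v* has accuracy at least $1-e^{-t^2/2}$ on it. Since $\|z\|_2^2\le2\beta f$,

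$$N(y)\le r_1:=r+A\sqrt{2\beta}+t\sqrt\kappa.$$

*The attack.* Mark each correct ballot independently with probability $z'_v/(1+x'_v)$. If the number $J$ of marks is at most $f$, reverse the marked ballots.

The variable $J$ is a sum of independent bits with total mean at most $(f-A\sqrt f)^+$. Cantelli's inequality gives $\Pr[J>f]\le1/(1+A^2)$.

Let $P$ be the experiment in which marked ballots are always reversed. Let $\mathcal E$ be the event that the protocol errs and $J\le f$. The error probability under the real attack is at least $P(\mathcal E)$.

*A change of measure.* Under $P$, each voter is correct and unmarked, marked, or wrong, with respective probabilities

$$\frac{1+y_v}2,\qquad\frac{z'_v}2,\qquad\frac{1-z'_v-y_v}2.$$

Define $Q$ by drawing a voter's state when the protocol reads it, with $y_v$ replaced by $\min(y_v,0)$. Unread voters are drawn afterwards as under $P$.

Each voter is still marked with conditional probability $z'_v/2$, so $J$ has the same law under $Q$ as under $P$. Under $Q$ the protocol behaves as on independent ballots of nonpositive bias. By monotonicity it errs with probability at least $1/2$. Thus

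$$Q(\mathcal E)\ge\frac12-\frac1{1+A^2}.\tag{8}$$

The log-likelihood ratio $\Lambda=\ln(dQ/dP)$ has one increment for each read voter with $y_v>0$. Write $a=1-z'_v$, so that $a-y_v=1-x'_v\ge c$. The increment has conditional $Q$-mean

$$-\frac12\ln(1+y_v)+\frac a2\ln\frac a{a-y_v}=\int_0^{y_v}\frac\eta2\Big(\frac1{1+\eta}+\frac1{a-\eta}\Big)d\eta\ \le\ \frac{y_v^2}{2c}.\tag{9}$$

Using $\ln(a/a')\le(a-a')/\sqrt{aa'}$ for $a\ge a'>0$, its conditional second moment is

$$\frac12\ln^2(1+y_v)+\frac a2\ln^2\frac a{a-y_v}\ \le\ \frac{y_v^2}c.\tag{10}$$

On every run, the sum of $y_v^2$ over these voters is at most $r_1^2$. Put $r_2=r_1/c$. Then $\Lambda$ is at most $r_2^2/2$ plus a mean-zero martingale of variance at most $r_2^2$. By Cantelli's inequality, $Q(\Lambda>r_2^2/2+2r_2)\le1/5$. With (8),

$$P(\mathcal E)=\mathbb E_Q\big[e^{-\Lambda}\mathbf 1_{\mathcal E}\big]\ge\tfrac1{10}e^{-r_2^2/2-2r_2}\ge2e^{-(r_2+3)^2/2}.$$

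The hypothesis gives $ct\ge r_1+3$, so $t\ge r_2+3$. The harm is therefore at least $2e^{-t^2/2}-e^{-t^2/2}$. ∎

### 4.4 Optimality of the Lottery

Let $M^*$ be the delegation lottery of a flow with score $\rho$.

**Theorem 1.** *Under Assumption 4.1,*

$$\exp\Big(-\frac{(1+o(1))(\rho+6)^2}{2(1-b)^6}\Big)\ \le\ H^*\ \le\ H(M^*)\ \le\ \exp\Big(-\frac{\rho^2}{2(1+2b+\sqrt\kappa)^2}\Big).$$

*In particular, the following are equivalent: some protocol does no harm; the delegation lottery $M^*$ does no harm; $\rho\to\infty$.*

*Proof.* The upper bound is Lemma 4.3, and is trivial when $\rho=0$. For the lower bound, note that $1-\beta=(1-b)^2-\kappa$. Also $r=o(\sqrt n)$, because $\rho\le b\sqrt k$. So Lemma 4.6 applies with some $t=(1+o(1))(r+6)/(1-b)^2$. ∎

The bound on $\gamma L$ is needed. Fix $\gamma$ and $L$ with $1/2<\gamma L\le1$, and let $f=0$. Take $k=\lfloor\ln n\rfloor$ disjoint paths of length $L$, with all other voters isolated. Then $|\varphi|\le L^2k$ for every flow, so $\rho\to0$. Yet the $k$ final voters of the paths have competence at least $\gamma L$, and their majority does no harm.

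When $b$ is small, the lottery is optimal including constants. Let $\Phi$ be the standard normal distribution function.

**Theorem 2.** *If $\kappa\to0$ and $b\to0$, then*

$$H^*=\Phi(-\rho)+o(1).$$

*If also $\rho\to\infty$, then $\ln H^*=-(1+o(1))\rho^2/2$. Both statements hold for $H(M^*)$ as well, provided $\rho$ is bounded away from zero.*

*Proof.* Theorem 1 covers the case $\rho\to\infty$. Passing to subsequences, we may assume $\rho\to\bar\rho<\infty$. Note that $\beta\to0$ and $r\to\bar\rho$. Put $t=\kappa^{-1/4}$.

*Lower bound.* Use the construction of Lemma 4.6 with this $t$ and with $A=\beta^{-1/4}$. Then $c\to1$ and $r_1\to\bar\rho$. The accuracy of *1p1v* tends to one, and $Q(\mathcal E)\ge1/2-o(1)$.

After the protocol stops, read dummy voters with $z'=0$ and $0<y\le\beta$ until the sum of the squared positive $y$'s read is exactly $r_1^2$. This changes neither $P(\mathcal E)$ nor $Q(\mathcal E)$.

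The increments of $\Lambda$ are uniformly $o(1)$. By the expressions in (9) and (10), their conditional means are $(1+o(1))y_v^2/2$ and their conditional variances are $(1+o(1))y_v^2$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) shows that under $Q$, $\Lambda$ converges in law to $\mathcal N(\bar\rho^2/2,\bar\rho^2)$. With $C=e^{-\bar\rho^2/2}$,

$$P(\mathcal E)\ge C\,Q(\mathcal E)-\mathbb E_Q(C-e^{-\Lambda})^+.$$

The last expectation is of a bounded continuous function of $\Lambda$, and tends to $C/2-\Phi(-\bar\rho)$. So every protocol has harm at least $\Phi(-\bar\rho)-o(1)$.

*Upper bound.* If $\bar\rho=0$, a coin toss has harm at most $1/2$. Let $\bar\rho>0$ and consider $M^*$.

We first show that every term of $T_0$ is $o(\sigma)$. By (3) and (4), $\tau/\sigma\le b/\rho\to0$. For the heavy voters, take the certificate $(x,z)$ of Lemma 4.5. On the support of $w$, define

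$$g_v=\frac{w_v}{\sigma\sqrt{\pi_v}},\qquad g'_v=\frac{\sqrt{\pi_v}\,(x_v-z_v)^+}{\rho}.$$

Then $\|g\|_2=1$ and $\|g'\|_2\le1+o(1)$, while $\langle g,g'\rangle\ge1$ by (7). Hence $\|g-g'\|_2\to0$. Since $\|g'\|_\infty\le\beta/\rho\to0$, the heavy weights are uniformly $o(\sigma)$.

Now take any admissible $x$ and any attack. If $\sum x_v\le2f-t\sqrt n$, then *1p1v* has accuracy $o(1)$. Otherwise, as in (6), $\mathbb ET_0-2W_f\ge(\bar\rho-o(1))\sigma$.

The attack lowers the tally by at most twice the lottery weight of the corrupted voters who are read. Condition on the corrupted set. By Lemma 4.2, this weight has mean at most $W_f$ and variance at most $\tau W_f\le b\sigma^2/2$. So with probability $1-o(1)$,

$$T\ge T_0-\mathbb ET_0+(\bar\rho-o(1))\sigma.$$

By Lemma 4.2, $(T_0-\mathbb ET_0)/\sigma$ is distributed as a sum of independent centered terms that are uniformly $o(1)$ and have total variance at most one. Lindeberg's theorem gives $\Pr[T\le0]\le\Phi(-\bar\rho)+o(1)$. ∎

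## 5 Topological Analysis

### 5.1 The Breakdown Point

Define

$$f^*=\gamma\sum_{v\in V}d(v).$$

**Theorem 3.** *Let $b\le1$.*

1. *If $f\ge f^*$, then $\rho=0$ for every $k$. Under Assumption 4.1, every protocol then has harm bounded away from zero.*
2. *If $D$ is a forest and $f<f^*$, then $\rho\ge\dfrac{2(f^*-f)\sqrt k}{(L+1)n}$. The lottery $M^*$ has harm at most $\varepsilon$ whenever*

$$k\ \ge\ 8(L+1)^2\Big(\frac n{f^*-f}\Big)^2\ln\frac1\varepsilon.$$

*Proof.* For the first part, $x=z=2\gamma d+2(f-f^*)/n$ is a certificate with $N(x-z)=0$. Apply Lemma 4.4 and Theorem 1.

For the second part, take an optimal certificate and let $y=x-z$. Write $Y^\pm=\sum_vy_v^\pm$. The mean of $y^+$ is at most the mean of its $k$ largest entries, so $Y^+\le n\rho/\sqrt k$. Since $\sum y_v\ge0$, we have $Y^-\le Y^+$.

Let $a(v)$ be the first voter on a longest path ending at $v$. Then

$$x_v\ge2\gamma d(v)+x_{a(v)}\ge2\gamma d(v)-y^-_{a(v)}.$$

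In a forest, a voter equals $a(v)$ for at most $L+1$ choices of $v$. Summing gives

$$2f^*-(L+1)Y^-\ \le\ \sum_vx_v\ \le\ 2f+Y^+-Y^-.$$

Hence $2(f^*-f)\le(L+1)Y^+$, which is the bound on $\rho$. Lemma 4.3 bounds the harm by $e^{-\rho^2/32}$. ∎

If $\gamma=0$, then $f^*=0$. So knowing only that delegates are at least as competent as their delegators never permits $o(n)$ uploads.

### 5.2 The Number of Uploads

With few adversaries, the in-degrees alone decide the cost. Let $R(h)$ be the number of edges that do not enter one of the $h$ voters of largest in-degree.

**Theorem 4.** *Let $D$ be a forest and $h\ge1$ an integer. Then*

$$\rho\le2\gamma L\Big(\sqrt{(L+1)h}+\frac{R(h)\sqrt k}n\Big).$$

*If $\gamma h\ge2f$, then also*

$$\rho\ge\frac\gamma3\min\Big\{\sqrt h,\ \frac{R(h)\sqrt k}n\Big\}.$$

*Hence, for fixed $\gamma>0$ and bounded $f$, under Assumption 4.1, some protocol does no harm if and only if $k\,R(h)^2/n^2\to\infty$ for every fixed $h$.*

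*Proof.* Write $R=R(h)$. Let $U$ consist of the $h$ voters of largest in-degree and all voters reachable from them, so $|U|\le(L+1)h$.

Any portion of a vote that moves either starts at the tail of one of the $R$ remaining edges or comes to rest in $U$. It crosses at most $L$ edges. Thus

$$|\varphi|\le L\Big(R+\sum_{v\in U}w_v\Big)\le L\big(R+\sqrt{|U|}\,\|w\|_2\big),$$

and (3) gives the upper bound.

For the lower bound we cap weights, following the idea of Kahng et al. (2021). Assume $R>0$. Let $c=R/h$, and let $g_v$ be the in-degree of $v$. Then $\sum_v\min(g_v,c)\ge R$. Indeed, either the $h$ largest in-degrees are all at least $c$, or all the others are below $c$.

Put flow $\min(1,c/g_v)$ on each edge entering $v$, and scale it down so that $|\varphi|=R$. Each voter sends at most $1$ and receives at most $c$. Therefore

$$W_f-f\le cf\le\gamma R/2,\qquad \|w\|_2^2\le2n+2cR.$$

Since $\tau\le n/k$, we get $\sigma^2\le\|w\|_2^2+n^2/k\le3n^2/k+2R^2/h$. The score is at least $\gamma R/\sigma$, which gives the lower bound.

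The last claim follows from Theorem 1, because $L$ is bounded when $\gamma$ is fixed. ∎

Kesari and Kesari assume linearly many delegations and no voter with linearly many delegators. In that setting $R(h)=\Theta(n)$ for each fixed $h$. With a fixed margin, any $k\to\infty$ is therefore enough.

### 5.3 Stars, Chains and Thresholds

*Without adversaries.* Suppose $f=0$ and no tree of the forest has more than $n/k$ voters. Liquid democracy then maximizes $|\varphi|$ and attains the least possible noise $n/\sqrt k$. So it is an optimal flow, and $\rho=2\gamma\bar\ell\sqrt k$, where $\bar\ell$ is the mean of $\ell$.

*With adversaries.* A star contributes only $\gamma$ to $f^*$, whatever its size. A chain of $j$ voters contributes $\gamma j(j-1)/2$.

A common viscosity does not capture this advantage. On $c$ such chains, let $e$ be the flow on the last edge of each chain, which is the largest. Then $|\varphi|\le c(j-1)e$, and $W_f-f\ge fe$ for $f\le c$. So for every $\alpha$, the score is nonpositive when $\gamma c(j-1)\le f\le c$. This range begins a factor $j/2$ below $f^*$.

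*Deterministic thresholds.* Take $n/4$ disjoint edges and $n/2$ isolated voters, with $f=0$ and $0<\gamma\le1/4$. Consider a protocol that reads a set of at most $n/4$ voters determined by the graph.

Give the unread isolated voters bias $1$, the tails of the edges bias $-2\gamma$, and everyone else bias $0$. Then $\sum x_v\ge n/8$, while no voter who is read has positive bias. The harm is at least $1/2-o(1)$. By Theorem 3, the lottery reaches harm $\varepsilon$ on the same graph with $O(\gamma^{-2}\ln(1/\varepsilon))$ uploads.

### 5.4 Federated Training

Algorithm 1 applies the lottery to sign-based training (Bernstein et al., 2019), where each coordinate is a binary election. Finding the flow reduces to convex optimization, since $2(\gamma|\varphi|-W_f+f)-s\,\sigma(w)$ is concave in $\varphi$ for each trial score $s\ge0$.

> **Algorithm 1. One round of the delegation lottery**
>
> 1. The server broadcasts the model $\omega$. Clients compute local gradients and report their delegations.
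> 2. The server finds a flow of maximum score, with weights $w$ and threshold $\tau$.
> 3. It requests gradient signs from the heavy clients and from a random set $S$ drawn as in Section 4.2.
> 4. In each coordinate it takes the majority with weights $\max(w_v,\tau)$, obtaining a sign vector $g$.
> 5. It sets $\omega\leftarrow\omega-\eta g$.

The usual descent argument turns Lemma 4.3 into a convergence guarantee.

**Corollary 5.1.** *Suppose the objective $F$ satisfies*

$$F(\omega')\le F(\omega)+\langle\nabla F(\omega),\omega'-\omega\rangle+\tfrac C2\|\omega'-\omega\|_\infty^2,$$

*and let $\Delta=F(\omega_0)-\inf F$ be finite and positive. Suppose that in each round, given the past and the reported graph, each coordinate with nonzero derivative follows Section 3. Its correct alternative is the sign of that derivative, and 1p1v is assumed to have accuracy at least $1/2$. If the bound of Lemma 4.3 is always at most $\varepsilon<1/2$, then $I$ rounds with $\eta=\sqrt{2\Delta/(CI)}$ give*

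$$\frac1I\sum_{i<I}\mathbb E\|\nabla F(\omega_i)\|_1\le\frac1{1-2\varepsilon}\sqrt{\frac{2C\Delta}I}.$$

*Proof.* By Lemma 4.3, each such coordinate of $g$ is correct with probability at least $1-\varepsilon$. So each round lowers $F$ in conditional expectation by at least $\eta(1-2\varepsilon)\|\nabla F\|_1-C\eta^2/2$. Sum over the rounds. ∎

## 6 Future Work

For $b$ bounded away from zero, Theorem 1 determines the exponent of the harm only up to a constant factor, and the exact constant remains open. Our adversary chooses its clients before the lottery is drawn, and one that corrupts afterwards would need a different score. Finally, our results concern independent binary ballots. Matching bounds for correlated ballots and for real-valued updates are natural next steps.
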